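# Plant-by-Plant Exponential Lower Bounds for Feasible Interior-Point Methods on the Scenario Tree QCQP of Min–Max MPC

Claude

*Autonomous unpublished manuscript*

***Abstract*—Closed-loop min–max model predictive control (MPC) with $n_f$ uncertainty vertices and horizon $N$ is a tree sparse quadratically constrained quadratic program (QCQP), for which a few tens of interior-point iterations have been claimed to suffice. In this note, we prove a lower bound of $n_f^{N/2}/\mathrm{poly}(N)$ iterations that needs no specially constructed instance. For positive definite weights and input matrices of full column rank, it holds in three cases. The first is every unconstrained controllable plant with invertible system matrix and additive disturbances, at every initial state outside a hyperplane. The second is almost every unconstrained polytopic plant whose risk-neutral regulator is robustly stabilizing, at almost every initial state. The third is every robustly stable plant with only input bounds whose first min–max and risk-neutral controls differ by a fixed amount. The bound applies to the classical barrier method from any starting point. It also applies to feasible primal and wide-neighborhood primal–dual Newton methods started at a suitable central point, with any damping and any barrier parameters up to the initial one. The short-step method matches it up to polynomial factors in $N$. Finally, one fixed plant defeats every stagewise reweighting of the primal barrier.**

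***Index Terms*—Computational complexity, convex programming, interior-point methods, model predictive control (MPC), robustness.**

## I. Introduction

Model predictive control (MPC) computes each input by solving an optimal control problem online, so the effort of one solve decides where it can be used. In closed-loop min–max MPC, this problem is posed over feedback policies and against the worst case. For polytopic uncertainty it reduces to a convex program on a scenario tree [1], [2], and Diehl [3] showed that quadratic costs give a convex QCQP. With $n_f$ vertices and horizon $N$, the QCQP has $m\approx n_f^N$ quadratic constraints.

Tree sparse linear algebra performs one Newton iteration in $O(m)$ operations [4], see also [5]. It is concluded in [3, Sec. V] that the whole solve costs $O(m)$, on the ground that a few tens of iterations suffice. The general theory guarantees only $O(\sqrt m)$ iterations per halving of the duality gap [6], but this is usually regarded as pessimistic.

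The known lower bounds for long steps rest on specially constructed linear programs. Todd and Ye [7] obtain order $m^{1/3}$ for primal–dual methods. Deza *et al.* [8] come within logarithmic factors of $\sqrt m$ for path following, by bending the central path with redundant constraints. Powell [9] slows Karmarkar's method along a discretized circle, and Allamigeon *et al.* [10] obtain exponential bounds with very large coefficients. Bounds for individual instances follow from Riemannian geometry [11], but only for steps that are short in the local norm. None of these results says what long steps can achieve on a given control problem.

In this note, we fix the plant, the costs and the initial state, and let only the horizon grow. We call a controller *risk-neutral* if it minimizes the average cost over the scenario tree. For positive definite weights and input matrices of full column rank, we show that $\sqrt m/\mathrm{poly}(N)$ iterations are needed in the following cases:

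1. every robustly stable plant with only input bounds whose first min–max and risk-neutral controls differ by a fixed amount (Theorem 4.2);
2. every unconstrained controllable plant with invertible system matrix and additive disturbances, at all initial states outside a hyperplane (Theorem 6.1);
3. almost every unconstrained polytopic plant and initial state, among plants whose risk-neutral regulator is robustly stabilizing (Theorem 6.1).

The methods and their starting points are specified in Section II. They keep the iterates strictly feasible and take damped Newton steps, and they include the barrier method described in [3]. The requested accuracy is constant in the first case and of order $N^{-4}$ in the others. The exponent $1/2$ is optimal.

The mechanism is as follows. The multipliers of the quadratic constraints form a probability distribution on the scenarios. While the duality gap exceeds a polynomial in $N$, the barrier keeps this distribution nearly uniform, so the central path stays near the risk-neutral control. When the path moves on, the slacks next to the root are already of size about $1/m$. These constraints are curved in the first control, which can therefore move only about $m^{-1/2}$ per step. Thus the tree itself supplies both the many constraints of [8] and the curved boundary of [9]. Our expansion of the central path is a multistage version of the known relation between divergence penalties and mean–variance optimization [12].

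## II. The Tree Sparse QCQP and Its Interior-Point Methods

We consider a system $x^+=f(x,u)$, where $f$ lies in the convex hull of $n=n_f\ge2$ distinct maps
$$f^\nu(x,u)=A_\nu x+B_\nu u+c_\nu .$$
The stage cost is $x^TQx+u^TRu$, the terminal cost is $x^TQ_Nx$, and $N\ge2$. Except in Section VII, the matrices $Q,R,Q_N$ are fixed and positive definite, and each $B_\nu$ has full column rank. We put
$$\rho=\lambda_{\min}(R),\qquad \kappa=\min_\nu\lambda_{\min}(B_\nu^TQB_\nu).$$
The controls are either unconstrained or confined to a bounded polytope $\{Gu\le g\}$ with $n_g$ rows and a strictly feasible point. There are no state constraints. A family of matrices is *robustly stable* if all its members are strict contractions in a common norm.

As in [3], the tree has root $0$, and node $j$ has parent $p(j)$ and stage $k(j)$. The nonleaf nodes form the set $\mathcal P$ and the nonroot nodes the set $\mathcal C$. Then $m=|\mathcal C|$ satisfies $n^N\le m<2n^N$. We eliminate the states, which are affine in the controls. This does not change Newton steps taken from points that satisfy the dynamics.

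Let $\xi_j=(Q^{1/2}x_j,R^{1/2}u_j)$ for $j\in\mathcal P$. At the leaves, let $\xi_j=Q_N^{1/2}x_j$ and $v_j=0$. In the variables $w=(u_j,v_j)_{j\in\mathcal P}$, the QCQP of [3] is
$$\min\ J=\|\xi_0\|^2+v_0\quad\text{s.t.}\quad s_j:=v_{p(j)}-v_j-\|\xi_j\|^2\ge0\quad(j\in\mathcal C),\tag{1}$$
together with the input bounds, if any. Its optimal first control $u_0^*$ is unique.

A *scenario* is a path from the root to a leaf. Its cost $Z(u)$ is the sum of $\|\xi_j\|^2$ along the path. For every scenario, telescoping gives
$$J=Z(u)+\sum_{j\in\mathcal C\text{ on the path}}s_j .\tag{2}$$
The barrier function of [3, (12)], with the usual sign of the logarithms, is
$$\Phi_\mu=J/\mu-\sum_{j\in\mathcal C}\log s_j+\phi(u),\tag{3}$$
where $\phi$ is the logarithmic barrier of the input bounds, or zero. It is self-concordant, has a positive definite Hessian, and has compact sublevel sets by (2). Its minimizer $w(\mu)$ is the *central point*. This point has duality gap $(m+n_g|\mathcal P|)\mu$, and we denote its first control by $u_0(\mu)$.

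We regard three methods. In each iteration they choose a parameter $\tau>0$ and a step length $\alpha\in(0,1]$, by any rule. They then move all variables by $\alpha$ times a Newton direction $d$, keeping slacks and multipliers in the interior of their cones.

- **P (primal).** The direction is the Newton direction of $\Phi_\tau$.
- **PD (primal–dual).** Newton's method is applied to stationarity of the Lagrangian and to the complementarity conditions with right-hand side $\tau$, such as $\lambda_js_j=\tau$ [6, Sec. 11.7].
- **NT (conic primal–dual).** The constraint $s_j\ge0$ is written as membership of $y_j=(v_{p(j)}-v_j,\frac12,\xi_j)$ in the self-dual cone $\{(a,b,\xi):2ab\ge\|\xi\|^2,\ a,b\ge0\}$. The Nesterov–Todd direction [13] is used.

For NT, let $z_j$ be the multiplier of $y_j$, let $\lambda_j$ be its first entry, and let $\Psi=-\log(2ab-\|\xi\|^2)$. For PD, put $y_j=s_j$, $z_j=\lambda_j$ and $\Psi=-\log$. In both methods, the linearized complementarity condition at a node has the form
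$$W^{-1}d_y+Wd_z=-\tau\nabla\Psi(e)-e,\qquad e=W^{-1}y=Wz.\tag{4}$$
Here $W$ is symmetric positive definite and $d_y$ is the derivative of $y$ along $d$. For a fixed $\gamma\in(0,1]$, we require
$$\tau\|\nabla\Psi(e)\|^2\le2/\gamma\quad\text{at the children of the root}.\tag{5}$$
This holds in the usual wide neighborhood whenever $\tau$ is at most the current duality measure. For PD it reads $\lambda_js_j\ge\gamma\tau/2$.

By the *classical barrier method* we mean P, started at any strictly feasible point, with a decreasing sequence of parameters. The first parameter is at least $1$, the last is at most $1/m$, and consecutive ones differ by at most a fixed factor $\Theta>1$. Each parameter is kept until the Newton decrement is $1/2$ or less.

*Definition 2.1 (Iteration lower bound):* The QCQP *needs $T$ iterations for accuracy $\varepsilon$, with threshold $\mu_0$,* if both of the following hold.

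a) Every run of P, PD or NT that starts at $w(\mu_0)$, with the central multipliers, and uses only $\tau\le\mu_0$ takes at least $T$ iterations to reach $\|u_0-u_0^*\|\le\varepsilon$.

b) Every run of the classical barrier method that ends with $\|u_0-u_0^*\|\le\varepsilon$ has at least $T$ iterations.

Constants, written $C$ or hidden in $O(\cdot)$, may depend on the plant, the costs, $x_0$, $\gamma$ and $\Theta$, but not on $N$ or $\mu$.

For comparison, a duality gap of $\rho\varepsilon^2$ guarantees accuracy $\varepsilon$. The short-step version of P reduces the gap by a factor $t\ge2$ in $O(\sqrt m\log t)$ iterations [6, Sec. 11.5]. If $m\mu_0$ and $1/\varepsilon$ are polynomial in $N$, as they will be, then $O(n^{N/2}\log N)$ iterations therefore suffice in a).

## III. Motion of the First Control in One Iteration

We first treat P. For later use we allow weights $\omega_j>0$ in front of the terms $\log s_j$ in (3). They equal one except in Section VII.

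A *cut* is a set $\mathcal S\subset\mathcal C$ that meets every scenario exactly once. Put
$$\Lambda_{\mathcal S}=\sum_{j\in\mathcal S}\omega_j/s_j,\qquad r_j=\nabla s_j^Td/s_j .$$
The variables $v_j$ enter $J$ and the slacks linearly. Their rows of the Newton equation say that the numbers $\omega_j(1-r_j)/s_j$ form a flow: they sum to $1/\tau$ over the children of the root, and the number at any other node of $\mathcal P$ is the sum over its children. Hence, for every cut,
$$\sum_{j\in\mathcal S}\omega_jr_j/s_j=\Lambda_{\mathcal S}-1/\tau .\tag{6}$$
In particular, $\Lambda_{\mathcal S}=1/\mu$ at $w(\mu)$. After a step we have
$$0<s_j^+=s_j(1+\alpha r_j)-\|\xi_j^+-\xi_j\|^2 .$$
This gives $1/s_j^+\ge(1-\alpha r_j)/s_j$ and $\|\xi_j^+-\xi_j\|^2/s_j^2\le(1+\alpha r_j)/s_j$. Summing with the weights and using (6), we obtain the following lemma.

*Lemma 3.1 (Cut inequalities):* For every cut and every step of P,
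$$\Lambda_{\mathcal S}^+\ge(1-\alpha)\Lambda_{\mathcal S}+\frac\alpha\tau,\qquad \sum_{j\in\mathcal S}\frac{\omega_j\|\xi_j^+-\xi_j\|^2}{s_j^2}\le2\Lambda_{\mathcal S}.$$
Thus a bound $\Lambda_{\mathcal S}\ge1/\bar\mu$ persists as long as $\tau\le\bar\mu$.

Now take unit weights, and let $\mathcal S$ consist of the children of the root. At each of them, $\|\xi_j^+-\xi_j\|^2\ge\kappa\|u_0^+-u_0\|^2$. Since $\sum_{\mathcal S}s_j^{-2}\ge\Lambda_{\mathcal S}^2/n$, the lemma gives
$$\kappa\|u_0^+-u_0\|^2\le2n/\Lambda_{\mathcal S}.\tag{7}$$

Next consider PD or NT, run as in Definition 2.1a), and fix a child of the root. We have $\langle y,z\rangle=\|e\|^2$. Moreover $y^+=y+\alpha d_y$ for NT, while $y^+=y+\alpha d_y-\|\xi^+-\xi\|^2$ for PD. Using $\langle a,b\rangle\le\|(a+b)/2\|^2$ and (4),
$$\|e^+\|^2\le\langle e+\alpha W^{-1}d_y,\ e+\alpha Wd_z\rangle\le\big\|(1-\tfrac\alpha2)e-\tfrac{\alpha\tau}2\nabla\Psi(e)\big\|^2 .$$
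By (5), $\|e^+\|\le(1-\frac\alpha2)\|e\|+\frac\alpha2\sqrt{2\mu_0/\gamma}$. Initially $\|e\|^2\le2\mu_0$, so $\langle y,z\rangle\le2\mu_0/\gamma$ throughout the run.

As $-\langle e,\nabla\Psi(e)\rangle\in\{1,2\}$ and $\langle y,z^+\rangle\ge0$, equation (4) also yields
$$\langle y+\alpha d_y,z\rangle\le\langle y+\alpha d_y,z\rangle+\langle y,z^+\rangle\le(2-\alpha)\|e\|^2+2\alpha\tau\le4\mu_0/\gamma .$$
For PD, the left side exceeds $\lambda\|\xi^+-\xi\|^2$, because $y^+>0$. For NT, write $z=(\lambda,\zeta_0,\zeta)$. Every $\tilde y=(\tilde a,\frac12,\tilde\xi)$ in the cone satisfies
$$\langle\tilde y,z\rangle\ge\lambda\|\tilde\xi\|^2+\frac{\|\zeta\|^2}{4\lambda}+\zeta^T\tilde\xi=\lambda\Big\|\tilde\xi+\frac\zeta{2\lambda}\Big\|^2 .$$
Applying this to $y$ and $y^+$ gives $\lambda\|\xi^+-\xi\|^2\le(2+\sqrt2)^2\mu_0/\gamma\le12\mu_0/\gamma$.

Stationarity in $v_0$ says that the $\lambda_j$ sum to one over the children of the root. This equation is linear, so Newton steps preserve it, and some child has $\lambda_j\ge1/n$. Together with (7), every step of every run in Definition 2.1a) satisfies
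$$\kappa\|u_0^+-u_0\|^2\le12n\mu_0/\gamma .\tag{8}$$

Finally, let $1/m\le\mu_0\le1/\Theta$. The classical barrier method uses some parameter $\mu\in[\mu_0,\Theta\mu_0]$. Consider the iterate at which it finishes with this parameter. There $|r_j|\le1/2$, so (6) gives $\Lambda_{\mathcal S}\ge2/(3\mu)$. By Lemma 3.1 and (7), all later steps satisfy $\kappa\|u_0^+-u_0\|^2\le3n\Theta\mu_0$.

A self-concordant function with Newton decrement at most $1/2$ is within $1/4$ of its minimum [6, Sec. 9.6.3]. By strong convexity in $u_0$, that iterate therefore satisfies $\rho\|u_0-u_0(\mu)\|^2\le\mu/4$. Dividing the remaining distance by the step bound, we have shown the following.

*Lemma 3.2 (Distance forces iterations):* Let $1/m\le\mu_0$ and $\Theta\mu_0\le\min(1,4\rho\varepsilon^2)$. Suppose that $\|u_0(\mu)-u_0^*\|\ge3\varepsilon$ for all $\mu\in[\mu_0,\Theta\mu_0]$. Then the QCQP needs
$$T=\varepsilon\sqrt{\gamma\kappa/(12n\Theta\mu_0)}$$
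iterations for accuracy $\varepsilon$, with threshold $\mu_0$.

## IV. The Central Path and Risk-Neutral MPC

It remains to show that $u_0(\mu)$ is still away from $u_0^*$ when $\mu$ is exponentially small. We write
$$\eta=\mu n^N,$$
which is the duality gap up to a constant factor. Let $\mathbb E$ denote the average over the scenarios, and $\mathbb E_k$ the conditional average given the node at stage $k$. Let $\hat u$ minimize $\mathbb EZ$ over the admissible controls. This is the risk-neutral solution.

Let $u$ be the controls of $w(\mu)$, and let $\lambda_j=\mu/s_j$. By stationarity in $v$, the $\lambda_j$ form a unit flow. Hence $Y_k=n^k\lambda_j$, with $j$ the node at stage $k$, is a positive martingale with $Y_0=1$. By stationarity in the controls, $u$ minimizes $\mathbb E[Y_NZ]+\mu\phi$, with $Y_N$ held fixed. Identity (2) becomes
$$J-Z(u)=\mu\sum_{k=1}^Nn^k/Y_k .\tag{9}$$
Put
$$\chi_k=\mathbb E\frac{(Y_k-1)^2}{Y_k}=\mathbb E\frac1{Y_k}-1,\qquad D=\mu\sum_{k=1}^Nn^k\chi_k\ \ge\ \eta\chi_N .$$
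Multiply (9) by $1-Y_N$ and average. Since $\mathbb E[Y_N/Y_k]=1$, this gives $\mathbb E[(Y_N-1)Z(u)]=D$.

We compare $u$ with the minimizer $u^\circ$ of $\mathbb EZ+\mu\phi$, which equals $\hat u$ in the unconstrained case. Let $\Omega$ bound $Z(u^\circ)$ on all scenarios, and let
$$H=\sum_{j\text{ on the path}}\|\xi_j(u)-\xi_j(u^\circ)\|^2\ \ge\ \rho\|u_0-u_0^\circ\|^2 .$$
As $Z$ is quadratic and $\phi$ is convex, the two minimality properties give
$$\begin{aligned}\mathbb E[Y_N(Z(u^\circ)-Z(u))]+\mu(\phi(u^\circ)-\phi(u))&\ge\mathbb E[Y_NH],\\ \mathbb E[Z(u)-Z(u^\circ)]+\mu(\phi(u)-\phi(u^\circ))&\ge\mathbb EH .\end{aligned}$$
We add these inequalities and use $|Z(u^\circ)-\Omega/2|\le\Omega/2$ and $\mathbb E|Y_N-1|\le\sqrt{\chi_N}$. The result is
$$D+\mathbb E[(1+Y_N)H]\le\mathbb E[(Y_N-1)Z(u^\circ)]\le\tfrac\Omega2\sqrt{D/\eta}.$$
Treating this as a quadratic inequality in $\sqrt D$ proves the next lemma.

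*Lemma 4.1 (The central path is nearly risk-neutral):* For every $\mu>0$,
$$\eta\chi_N\le D\le\frac{\Omega^2}{4\eta},\qquad\mathbb E[(1+Y_N)H]\le\frac{\Omega^2}{16\eta},\qquad\|u_0(\mu)-u_0^\circ\|^2\le\frac{\Omega^2}{32\rho\eta}.$$

Assume now that input bounds are present and that the $A_\nu$ are robustly stable. The states are then bounded uniformly in $N$, so we may take $\Omega=CN$. We show that $\phi$ hardly affects $u_0^\circ$, by the exponential weighting familiar from sensitivity analysis in optimal control [14].

Let $\Delta=u^\circ-\hat u$. For $\theta<1$ with $\theta^2\ge3/4$, let $\Delta'_j=\theta^{2k(j)}\Delta_j$. The bounds act on each node separately, so $\hat u+\Delta'$ is admissible. The derivative of $\mathbb EZ$ at $\hat u$ along $\Delta'$ is thus nonnegative.

Each logarithmic term of $\phi$ has derivative at least $-1$ at $u^\circ$ along $\Delta$. By stationarity, the derivative of $\mathbb EZ$ at $u^\circ$ along $\Delta'$ is at most $\mu n_g\sum_{k<N}(n\theta^2)^k$. Subtracting the two derivatives,
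$$\nabla^2\mathbb EZ\,[\Delta,\Delta']\le2n_g\eta\theta^{2N}.\tag{10}$$

Equip sequences of random vectors with the norm $\|a\|^2=\sum_k\mathbb E\|a_k\|^2$. Let $M$ be the linear map from control differences to the differences of the weighted states $Q^{1/2}x_k$, with $Q_N$ at stage $N$. Its blocks $M_{ki}$, $i<k$, have norm at most $C\beta^{k-i}$ for some $\beta<1$. Let $M^\pm$ have blocks $\theta^{\pm(k-i)}M_{ki}$. Then
$$\|M^\pm-M\|\le C\sum_{l\ge1}\beta^l|\theta^{\pm l}-1|,$$
which tends to zero as $\theta\to1$, uniformly in $N$. Also $\|M\|\le C$.

With $a_k=\theta^k\Delta_k$, the left side of (10) is at least $2\rho\|a\|^2+2\langle M^+a,M^-a\rangle$. For a fixed $\theta$ close enough to one, this is at least $\rho\|a\|^2$. Therefore
$$\rho\|u_0^\circ-\hat u_0\|^2\le2n_g\eta\theta^{2N}.\tag{11}$$

Suppose that $\|\hat u_0-u_0^*\|\ge\delta$, and put $\eta_0=\Omega^2/(2\rho\delta^2)$. For $\eta\in[\eta_0,\Theta\eta_0]$ and large $N$, Lemma 4.1 and (11) bound both $\|u_0(\mu)-u_0^\circ\|$ and $\|u_0^\circ-\hat u_0\|$ by $\delta/4$. Hence $\|u_0(\mu)-u_0^*\|\ge\delta/2$, and Lemma 3.2 gives our first main result.

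*Theorem 4.2 (Stable plants with input bounds):* Under the assumptions of Section II, let input bounds be present, let the $A_\nu$ be robustly stable, and fix $x_0$ and $\delta>0$. For every sufficiently large $N$ with $\|\hat u_0-u_0^*\|\ge\delta$, the QCQP needs
$$\frac{\delta^2\,n_f^{N/2}}{CN}$$
iterations for accuracy $\delta/6$, with a threshold whose duality gap is $O(N^2/\delta^2)$.

For example, take $x^+=u+c$ with $c\in[0,2]$, $|u|\le2$ and unit weights. The stages decouple. The control $u_0^*=-1$ minimizes $u^2+\max(u^2,(u+2)^2)$, whereas $\hat u_0=-1/2$. This scalar problem already needs at least $2^{N/2}/(CN)$ iterations for accuracy $1/12$.

## V. Expansion of the Central Path for Unconstrained Plants

The hypothesis of Theorem 4.2 involves the unknown control $u_0^*$. In this section and the next, the controls are unconstrained, and we remove that hypothesis by showing that the central path itself moves.

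Write $(A,B,c)$ for a uniformly random vertex. The risk-neutral cost-to-go is $\hat V_k(x)=x^TP_kx+2q_k^Tx+\text{const}$, where $P_N=Q_N$, $q_N=0$ and
$$\begin{aligned}S_k&=R+\mathbb E[B^TP_{k+1}B],\qquad K_k=S_k^{-1}\mathbb E[B^TP_{k+1}A],\qquad F_k=A-BK_k,\\ P_k&=Q+K_k^TRK_k+\mathbb E[F_k^TP_{k+1}F_k],\qquad q_k=\mathbb E[F_k^T(P_{k+1}c+q_{k+1})].\end{aligned}$$
The optimal feedback is $\pi_k(x)=-K_kx-S_k^{-1}\mathbb E[B^T(P_{k+1}c+q_{k+1})]$.

Let $\mathcal D$ be the set of plants that are mean-square stabilizable. This means that, for some gain $K$ and $F=A-BK$, the map $X\mapsto\mathbb E[F^TXF]$ has spectral radius below one. We use the following standard facts, valid on $\mathcal D$ for $Q,R\succ0$ [15]. The Riccati recursion has a unique positive semidefinite fixed point $P$. This fixed point is positive definite, it is the limit of the recursion started at zero, and its gain $K$ is mean-square stabilizing.

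The recursion started at $Q_N$ has the same limit, since it lies between the recursion started at zero and the cost of using $K$. We omit the index $k$ for limits as $N-k\to\infty$.

We call a plant in $\mathcal D$ *regular* if the matrices $A_\nu-B_\nu K$ are robustly stable. Every stabilizable plant with purely additive uncertainty is regular. For a regular plant, the $F_k$ are uniform contractions in a common norm at all but boundedly many stages. Hence $q_k$ and $\pi_k$ converge as $N-k\to\infty$. The risk-neutral states $X_k$ and controls are bounded uniformly in $k$, $N$ and the scenario, so we may again take $\Omega=CN$.

Fix a unit vector $h$. We perturb $u_0$ in the direction $h$ and let the later controls respond with the gains $-K_k$. This defines a direction in the space of all controls, and a dot denotes the derivative along it. Thus
$$\dot X_1=Bh,\qquad\dot X_{k+1}=F_k\dot X_k,\qquad\|\dot X_k\|\le C\beta^k$$
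for some $\beta<1$.

Write $\hat Z=Z(\hat u)$ and $\partial_i=\mathbb E_i-\mathbb E_{i-1}$. Since $\hat V_i$ is the expected cost-to-go,
$$\partial_i\hat Z=\partial_i\hat V_i(X_i),\qquad\partial_i\dot Z(\hat u)=\partial_i\big(\nabla\hat V_i(X_i)^T\dot X_i\big).$$
These increments are bounded by $C$ and $C\beta^i$, respectively. Define vectors $\Gamma_i^N$ by
$$h^T\Gamma_i^N=\mathbb E[\partial_i\hat Z\ \partial_i\dot Z(\hat u)].$$
Then $\|\Gamma_i^N\|\le C\beta^i$. For fixed $i$, the vector $\Gamma_i^N$ converges to the vector $\Gamma_i$ formed with $\hat V$ and $\pi$. We put $\Gamma=\sum_{i\ge1}\Gamma_i$. This is half the limiting gradient, with respect to $u_0$, of the variance of the cost.

Completing squares shows that, for arbitrary controls, $\mathbb EZ$ exceeds its minimum by $\sum_k\mathbb E\|S_k^{1/2}(u_k-\pi_k(x_k))\|^2$. Only the term $k=0$ changes along our direction. At the central controls $u$ we also have $\mathbb E[Y_N\dot Z(u)]=0$. Hence
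$$2h^TS_0(u_0-\hat u_0)=\mathbb E\dot Z(u)=-\mathbb E[(Y_N-1)\dot Z(u)].\tag{12}$$
On each scenario, $|\dot Z(u)-\dot Z(\hat u)|\le C\sqrt H$. By the Cauchy–Schwarz inequality and Lemma 4.1, replacing $\dot Z(u)$ by $\dot Z(\hat u)$ on the right of (12) causes an error of at most
$$C\sqrt{\chi_N\,\mathbb E[Y_NH]}\le C\Omega^2\eta^{-3/2}.\tag{13}$$

To find the increments of $Y$, insert $1/Y=2-Y+(Y-1)^2/Y$ into (9). This gives
$$\mu\sum_{k=1}^Nn^kY_k=\hat Z+\mathcal E+\text{const},\qquad\mathcal E=Z(u)-\hat Z+\mu\sum_{k=1}^Nn^k\frac{(Y_k-1)^2}{Y_k}.$$
We have $|Z(u)-\hat Z|\le2\sqrt{\Omega H}+H$. For $\eta\ge\Omega$, Lemma 4.1 therefore gives $\mathbb E|\mathcal E|\le\Omega^{3/2}\eta^{-1/2}$.

Put $m_i=\sum_{k=i}^Nn^k$. Applying $\partial_i$ yields $\mu m_i(Y_i-Y_{i-1})=\partial_i\hat Z+\partial_i\mathcal E$. By orthogonality of martingale increments,
$$\mathbb E[(Y_N-1)\dot Z(\hat u)]=\sum_{i=1}^N\frac{h^T\Gamma_i^N+\mathbb E[\mathcal E\,\partial_i\dot Z(\hat u)]}{\mu m_i}.$$
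As $\mu m_i\ge\eta$, the terms containing $\mathcal E$ contribute $O(\Omega^{3/2}\eta^{-3/2})$ in total.

Finally, $m/m_i\le2$, and $m/m_i\to1$ for fixed $i$. By dominated convergence, the vectors $b_N=\frac12S_0^{-1}\sum_i(m/m_i)\Gamma_i^N$ tend to $\frac12S^{-1}\Gamma$. With (12) and (13), we have proved the following.

*Lemma 5.1 (Mean–variance expansion):* For a regular unconstrained plant and $\eta\ge CN$,
$$u_0(\mu)=\hat u_0-\frac{b_N}{\mu m}+O(N^2\eta^{-3/2}),$$
where $b_N$ does not depend on $\mu$ and $b_N\to\frac12S^{-1}\Gamma$ as $N\to\infty$.

## VI. The Lower Bound for Generic Plants

Suppose first that $\Gamma\ne0$, so that $\|b_N\|\ge b>0$ for large $N$. Put $\eta_1=C_1N^4$, and regard the two arcs of the central path given by
$$\eta\in[\eta_1,\Theta\eta_1]\qquad\text{and}\qquad\eta\in[2\Theta\eta_1,2\Theta^2\eta_1].$$
The values of $1/(\mu m)$ on the two arcs differ by at least $1/(4\Theta\eta_1)$. The error in Lemma 5.1 is at most $C/(\sqrt{C_1}\,\eta_1)$. For a large constant $C_1$, first controls on different arcs are thus at least $6\varepsilon:=b/(8\Theta\eta_1)$ apart.

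Wherever $u_0^*$ lies, one of the arcs keeps distance at least $3\varepsilon$ from it. For large $N$, Lemma 3.2 applies to that arc and gives $T\ge n^{N/2}/(CN^6)$. It remains to decide when $\Gamma\neq0$.

Consider additive uncertainty, $A_\nu=A$ and $B_\nu=B$. Let $\tilde c=c-\mathbb Ec$, with covariance $\Sigma\ne0$. Here $\dot X_i=F^{i-1}Bh$ is deterministic, and the limiting increments are
$$\partial_i\dot Z=2\tilde c^TP\dot X_i,\qquad\partial_i\hat Z=2\tilde c^T(P\,\mathbb E_{i-1}X_i+q)+\tilde c^TP\tilde c-\operatorname{tr}(P\Sigma).$$
Since $\mathbb EX_i-F^ix_0$ does not depend on $x_0$, we obtain
$$\Gamma=4B^T\Pi Fx_0+\text{const},\qquad\Pi=\sum_{i\ge0}(F^T)^iP\Sigma PF^i .\tag{14}$$
If $A$ is invertible, so is $F=(I+BR^{-1}B^TP)^{-1}A$. If $B^T\Pi=0$, then $\Sigma^{1/2}PF^iB=0$ for all $i$. For controllable $(A,B)$, the pair $(F,B)$ is controllable too, so this would force $\Sigma=0$. Hence the linear part of (14) is nonzero, and $\Gamma\ne0$ for all $x_0$ outside a hyperplane.

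For general polytopic plants we use analytic continuation. The set $\mathcal D$ is open. It is also connected, because scaling all $A_\nu$ and the gain by $t\in[0,1]$ joins each plant, within $\mathcal D$, to the linear space where all $A_\nu$ vanish.

The derivative of the Riccati map at $P$ is $X\mapsto\mathbb E[F^TXF]$, whose spectral radius is below one. By the implicit function theorem and uniqueness, $P$ and $K$ are real analytic on $\mathcal D$. So are $q$ and $\pi$, since mean-square stability makes $\mathbb EF$ stable. In particular, the regular plants form an open set.

Let $\mathcal H$ be the finite dimensional space of polynomials in $(x,y)$ that are linear in $y$ and of degree at most three in $x$. With $x^+=Ax+B\pi(x)+c$, define an operator $\mathcal T$ on $\mathcal H$ and an element $\psi\in\mathcal H$ by
$$(\mathcal T\varphi)(x,y)=\mathbb E\,\varphi(x^+,Fy),\qquad\psi(x,y)=\operatorname{Cov}\big(\hat V(x^+),\ \nabla\hat V(x^+)^TFy\big).$$
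For $i\ge2$, we have $h^T\Gamma_i=\mathbb E[(\mathcal T^{i-2}\psi)(X_1,\dot X_1)]$. For a regular plant $\mathcal T^i\to0$, because the states stay bounded while products of the matrices $F$ tend to zero. Hence
$$h^T\Gamma=h^T\Gamma_1+\mathbb E\big[((I-\mathcal T)^{-1}\psi)(X_1,\dot X_1)\big].$$
By Cramer's rule, $\det(I-\mathcal T)\,\Gamma$ extends to a real analytic function of the plant and $x_0$ on the connected set $\mathcal D\times\mathbb R^{n_x}$. The additive plants treated above show that it is not identically zero. Its zero set therefore has Lebesgue measure zero. We have arrived at the main result of this note.

*Theorem 6.1 (Generic plants):* Under the assumptions of Section II, let the controls be unconstrained, and fix $Q,R,Q_N\succ0$. For all sufficiently large $N$, the QCQP needs
$$\frac{n_f^{N/2}}{CN^6}$$
iterations for accuracy $1/(CN^4)$, with a threshold whose duality gap is $O(N^4)$, in each of the following cases:

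1. for every controllable pair $(A,B)$ with $A$ invertible, every additive disturbance polytope with $n_f\ge2$ vertices, and every $x_0$ outside a hyperplane that depends on these data and the weights;
2. for Lebesgue almost every choice of $(A_\nu,B_\nu,c_\nu)_{\nu=1}^{n_f}$ and $x_0$ for which the plant is regular.

In view of the upper bound in Section II, the least possible number of iterations in Definition 2.1a) is $m^{1/2+o(1)}$ for each of these plants.

## VII. Stagewise Weighting of the Barrier

The obvious remedy is to give the numerous deep nodes less weight, for example $\omega_j=n^{-k(j)}$. We show that no choice of weights depending only on the stage works for all plants. Take three states, no input bounds, and
$$f^1(x,u)=(u+x^{(3)},\,x^{(3)},\,0),\qquad f^2(x,u)=(x^{(1)},\,x^{(2)},\,0),\tag{15}$$
with $x_0=(0,0,1)$, $Q=0$, $R=1$ and $Q_N=I$. The weighted barrier function still has a positive definite Hessian, and Lemma 3.1 applies.

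Let $\ell$ be the leaf reached by the vertices $1,2,2,\dots,2$. Its terminal cost is $a=(u_0+1)^2+1$. Every other leaf has terminal cost $0$ or $u_j^2$ for some $j\ne0$. The barrier function is thus even in $(u_j)_{j\ne0}$. These controls vanish on the central path and along every run of P started on it.

We have $u_0^*=-1/2$. On the central path, the numbers $\lambda_j=\mu\omega_j/s_j$ form a unit flow, and $u_0=-\lambda_\ell/(1+\lambda_\ell)$.

Let $\omega_{\rm on}$ and $\omega_{\rm off}$ be the total weights on and off the path to $\ell$, and let $\sigma$ be the sum of the slacks on that path. By (2), every other scenario has slack sum $\sigma+a$.

Consider a central point with $\lambda_\ell\ge3/4$. Then $a\le65/49$ and $\sigma\le\frac43\mu\omega_{\rm on}$. The siblings of the path nodes have total weight $\omega_{\rm on}$ and total flow at most $1/4$, so $\mu\omega_{\rm on}\le(\sigma+a)/4$. It follows that $\sigma+a\le3a/2\le2$. Therefore
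$$\mu\omega_{\rm on}\le\tfrac12,\qquad\mu\omega_{\rm off}=\sum_{j\text{ off the path}}\lambda_js_j\le(1-\lambda_\ell)(\sigma+a)\le\tfrac12 .\tag{16}$$
Thus $\lambda_\ell<3/4$ for large $\mu$. As $\mu\to0$, we have $u_0\to u_0^*$ and hence $\lambda_\ell\to1$. By continuity, some $\mu_0$ has $\lambda_\ell=3/4$. There $u_0=-3/7$, and by (16) the duality gap $\mu_0(\omega_{\rm on}+\omega_{\rm off})$ is at most one.

Now take any iterate of P started at $w(\mu_0)$ with $\tau\le\mu_0$. On every scenario not ending at $\ell$, the slacks off the path sum to at least $a\ge1$. For $t\in(0,1)$, let $\mathcal S_t$ consist of the nodes at which the running sum of these slacks first reaches $t$.

A node $j$ belongs to $\mathcal S_t$ for a set of $t$ of measure at most $s_j$. Averaging over $t$, we find some $t$ with
$$\sum_{j\in\mathcal S_t}\omega_j/s_j\le\omega_{\rm off}\le1/(2\mu_0).$$
The set $\mathcal S=\mathcal S_t\cup\{\ell\}$ is a cut, so $\Lambda_{\mathcal S}\ge1/\mu_0$ by Lemma 3.1. Hence $\omega_\ell/s_\ell\ge\Lambda_{\mathcal S}/2\ge1/(2\mu_0)$. The second inequality of Lemma 3.1 now gives
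$$|u_0^+-u_0|^2\le\frac{2\Lambda_{\mathcal S}s_\ell^2}{\omega_\ell}\le4s_\ell\le8\mu_0\omega_\ell\le\frac{4\omega_\ell}{\omega_{\rm off}}\le\frac4{2^N-1}.$$
The initial distance from $u_0^*$ is $1/14$, and the following theorem results.

*Theorem 7.1 (One plant for all stagewise weights):* For the problem (15), every $N\ge2$ and all positive weights depending only on the stage, there is a central point $w(\mu_0)$ of duality gap at most one with the following property. Every run of P that starts there and uses $\tau\le\mu_0$ takes at least $\sqrt{2^N-1}/56$ iterations to reach $|u_0-u_0^*|\le1/28$.

## VIII. Conclusion

For the methods of Section II, the square-root iteration bound is attained, up to polynomial factors in $N$, by every plant covered by Theorems 4.2 and 6.1. Each iteration handles the whole tree, so the total effort on these plants is at least $m^{3/2}/\mathrm{polylog}(m)$, rather than linear in $m$. Stagewise weights do not remove the exponential iteration count of the primal method in the worst case.

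The bounds of Theorems 4.2 and 6.1 are asymptotic in $N$, and all our bounds concern the methods, not the intrinsic difficulty of the problem. We have not treated state constraints, iterates that violate the quadratic constraints, or corrector steps. Since the obstruction is a straight step along a curved constraint, methods that correct the variables $v_j$ for curvature are a natural subject for further work.
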